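# REMOVING PSEUDO FACTORS FROM A LARGE FACTOR MODEL WITH LOADING INSTABILITY OF UNKNOWN FORM

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper estimates the number of factors and the factor space when the loadings may change by a large amount in every period. No break dates, regimes or state variables are specified, and the equivalent stable model may have unboundedly many pseudo factors. There are two main restrictions. The factors are stationary, weakly dependent, and independent of the errors and of the bounded loadings. Some unknown weighted averages of the series, with weights of bounded variation, have stable loadings of full rank.

Under a generic condition on fourth moments, a reduced rank regression of a constant on cross products of the data estimates the number of factors consistently. If the factors also differ in persistence and sign switches are excluded, they are recovered up to a single rotation with mean squared error $O_p(1/N+1/\sqrt T)$. This rate cannot be improved, even with one Gaussian factor. It becomes the Bai and Ng (2002) rate when the weights are constant and there are finitely many pseudo factors, all strong. For factors satisfying a skewness condition, a convex two-step estimator attains the first rate without the persistence and sign conditions. The relative growth of $N$ and $T$ is unrestricted.

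Keywords: large factor model, time-varying loadings, pseudo factors, number of factors, factor space, minimax rate

JEL Classification: C13; C33; C38.

## 1 INTRODUCTION

Principal components summarize a large panel well when its factor loadings are constant. They also tolerate some instability, see Stock and Watson (2002) and Bates, Plagborg-Møller, Stock and Watson (2013), but for breaks and random walks the cumulative change must vanish asymptotically. Larger changes create pseudo factors: the panel behaves like a stable model of higher dimension (Breitung and Eickmeier, 2011; Han and Inoue, 2015). The number of factors is then overestimated, and the estimated factors mix the true ones with the movements of the loadings.

Baltagi, Kao and Wang (2015), henceforth BKW, resolve this problem for one common break. They date the break from the second moments of the pseudo factors and then estimate a stable model on each side of it. Other solutions also start from a specified form of instability:

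- Common breaks are treated by Cheng, Liao and Schorfheide (2016), Baltagi, Kao and Wang (2021) and Duan, Bai and Han (2023, 2025).
- Su and Wang (2017) let the loadings be smooth in time, and Pelger and Xiong (2022) let them be smooth in an observed state.
- Urga and Wang (2024) allow finitely many recurrent regimes.
- Mikkelsen, Hillebrand and Urga (2019) allow stationary, series-specific fluctuations.

Methods that split or localize the sample estimate the factors with a different rotation in each piece. Linking the pieces takes further restrictions, as in Koo, Wong and Zhong (2023) and Cheung (2024).

It is not obvious that anything can be done without such a specification. Consider
$$x_{it}=(\lambda_i+\gamma_iz_t)f_t+e_{it}, \tag{1}$$
where $f_t$ is i.i.d. standard normal, $z_t$ is unobserved, independent of $f_t$ and i.i.d. uniform on $[-2,2]$, and the vectors $\lambda$ and $\gamma$ are orthogonal with length $\sqrt N$. There is one factor. Principal components find two, in the full sample and in every long subsample. The leading one estimates $z_tf_t$, which is uncorrelated with $f_t$. There is no break to date and no window in which the loadings are stable.

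This paper shows that pseudo factors can be removed without learning how the loadings move. BKW look for the date at which the squares and cross products of the pseudo factors change. We look for the combination of them that varies least. When the loadings are unrelated to the factors, their movements can only add variance to such a combination. A regression of the constant 1 on the cross products therefore gains nothing from the extra pseudo factors, while generically it needs every true factor.

We maintain that the factors are stationary, that the loadings are bounded and exogenous, and that some unknown weighted averages of the series have stable loadings of full rank. The last condition holds under finitely many breaks that preserve the number of factors, under smooth change, under independent random walks of nonvanishing size, and in (1). It also holds if an unknown fixed fraction of the series has stable loadings of full rank, whatever the bounded loadings of the others do. With weakly dependent errors that are independent of the factors, we obtain the following.

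1. Under a generic rank condition on fourth moments, the number of factors is estimated consistently (Theorem 1).
2. If the factors also differ in persistence, they are estimated at the mean square rate $1/N+1/\sqrt T$, up to one rotation and date-specific signs. The signs are constant under a further condition, which holds when the loadings move continuously over a connected state space and the weights are constant (Theorem 2).
3. In the latter case, finitely many strong pseudo factors give the rate $1/N+1/T$ of a stable model (Theorem 3). This covers (1).
4. Under a skewness condition, two convex regressions give the number of factors and the factors, up to one rotation and at the rate $1/N+1/\sqrt T$. The rank, persistence and sign conditions are then unnecessary (Theorem 4).
5. No estimator improves on $1/N+1/\sqrt T$ under the assumptions of Theorem 2, even with one factor (Theorem 5).

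We know of no earlier consistent estimator of either object at this level of generality.

The closest work in aim is Yamamoto (2016), who removes spurious factors by selecting series with stable loadings through break tests. Pesaran (2006) and Fan and Liao (2022) estimate factors by weighted averages whose weights are supplied by the user. Stationary subspace analysis (von Bünau, Meinecke, Király and Müller, 2009) finds stable projections in fixed dimension by comparing subsamples, which is uninformative in (1).

Several tools are borrowed. Our first criterion is a matrix version of the constant modulus criterion of Godard (1980). Regressing a constant on data is familiar from Britten-Jones (1999). The use of distinct autocorrelations follows Tong, Liu, Soon and Huang (1991), and the second step of Theorem 4 uses proxies in the spirit of Kelly and Pruitt (2015).

Section 2 sets out the model and Section 3 the assumptions. Sections 4 and 5 treat the number of factors and the factor space. Section 6 gives the lower bound, and Section 7 concludes. Proofs not given in the text are in the Appendix.

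## 2 NOTATION AND PRELIMINARIES

The model is
$$x_{it}=\lambda_{it}'f_t+e_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,$$
where $f_t$ has fixed unknown dimension $r\ge1$. Stack over $i$ to get $x_t=\Lambda_tf_t+e_t$, and divide by $\sqrt N$:
$$y_t=A_tf_t+u_t,\qquad (y_t,A_t,u_t)=(x_t,\Lambda_t,e_t)/\sqrt N. \tag{2}$$

We write $\|\cdot\|$ for the Frobenius norm and $\mathbb E_Ta_t=T^{-1}\sum_ta_t$, where the sum runs over the dates at which $a_t$ is defined. Limits are taken as $(N,T)\to\infty$, and
$$\delta_{NT}=\min\{\sqrt N,\sqrt T\},\qquad \rho_{NT}=\frac1N+\frac1{\sqrt T}.$$
A *rotation* is a random $r\times r$ matrix $H$, not depending on $t$, with $\|H\|+\|H^{-1}\|=O_p(1)$.

Our estimators have the form $W_t'y_t$. The size of a path of weights $W=(W_1,\dots,W_T)$ can be measured by
$$|W|_{var}=\|W_1\|+\sum_{t\ge2}\|W_t-W_{t-1}\|,\qquad |W|_{lip}=\|W_1\|+T\max_{t\ge2}\|W_t-W_{t-1}\|,$$
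or by $|W|_{con}$, which is $\|W_1\|$ for a constant path and infinite otherwise. Clearly $|W|_{var}\le|W|_{lip}\le|W|_{con}$. The user chooses one of the three, which we denote by $|W|$. For a path $\Psi$ of $N\times N$ matrices, $|\Psi|_*$ is $|\Psi|_{var}$ computed with the nuclear norm.

We need one maximal inequality. Following Hannan (1973), say that random vectors $\xi_t$ have *short memory with constant $M$* if $\xi_t=\sum_{j\ge0}\xi_{t,j}$ in mean square, each $\{\xi_{t,j}\}_t$ is a martingale difference sequence, and $\sum_j\sup_t(E\|\xi_{t,j}\|^2)^{1/2}\le M$. If the vectors $\{a_t\}$ are independent of $\{\xi_t\}$, then
$$E\max_{n\le T}\Big\|\sum_{t=n}^Ta_t\otimes\xi_t\Big\|^2\le16M^2\sum_{t=1}^TE\|a_t\|^2. \tag{3}$$
To see this, fix $\{a_t\}$, apply Doob's inequality for each $j$, add the bounds by Minkowski's inequality, and write each tail sum as a difference of two partial sums. The constant does not depend on the dimensions of $a_t$ and $\xi_t$.

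## 3 EQUIVALENT REPRESENTATION AND ASSUMPTIONS

Let the columns of $\Gamma$ be an orthonormal basis for the span of the columns of $A_1,\dots,A_T$. Then (2) is a stable model,
$$y_t=\Gamma g_t+u_t,\qquad g_t=Z_tf_t,\quad Z_t=\Gamma'A_t. \tag{4}$$
With one break, $g_t$ is the vector of at most $2r$ pseudo factors studied by BKW. Here its dimension can be as large as $\min\{N,rT\}$.

The following assumptions are maintained throughout. The constant $M$ does not depend on $N$ or $T$.

**Assumption 1** *$\{f_t\}$ is strictly stationary, with a law not depending on $(N,T)$, and $E\|f_t\|^8<\infty$. Every centered monomial of degree at most four in current and lagged factors has short memory. Moreover, $\|Q\|_0^2:=E(f_t'Qf_t)^2>0$ for every symmetric $Q\neq0$.*

**Assumption 2** *The loadings are nonrandom and $\|A_t\|\le M$ for all $t$.*

**Assumption 3** *There is a nonrandom path $W^0$ of $N\times r$ matrices with $|W^0|\le M$ and $\mathbb E_T\|W_t^{0\prime}A_t-I_r\|^2\le M\rho_{NT}$.*

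**Assumption 4** *The errors are independent of the factors, and:*

1. *$Ee_{it}=0$, $Ee_{it}^8\le M$ and $\mathrm{Var}(e_t'e_t)\le MN$;*
2. *$\{u_t\}$ has short memory with constant $M$;*
3. *the largest eigenvalue of $\mathbb E_Tu_tu_t'$ is $O_p(\delta_{NT}^{-2})$.*

Assumption 1 strengthens the requirement in BKW that $\Sigma_F=Ef_tf_t'$ be constant over time, and it implies that $\Sigma_F$ is positive definite. It holds for stationary, geometrically strong mixing factors with a density and more than eight moments.

Assumption 2 restricts neither the size nor the timing of changes in bounded loadings. Random loadings independent of the factors and errors are covered by conditioning, provided the stated bounds hold with probability arbitrarily close to one for large constants.

Assumption 4 allows heteroskedasticity and weak dependence in both dimensions. Its first and third parts follow from Assumptions 3 and 6 of BKW.

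Assumption 3 is the substantive restriction on the instability. The weights need only exist, and nothing about them is used except the bound $M$.

**Proposition 1** *Suppose that $DA_t=\bar A_t+\Xi_t$ for some $N\times N$ orthogonal projection $D$, where $|\bar A|\le M$, the smallest singular value of each $\bar A_t$ is at least $1/M$, and $\mathbb E_T\|\bar A_t'\Xi_t\|^2\le M\rho_{NT}$. Then Assumption 3 holds with a larger constant.*

**Proof.** Take $W_t^0=D\bar A_t(\bar A_t'\bar A_t)^{-1}$. Then $W_t^{0\prime}A_t-I_r=(\bar A_t'\bar A_t)^{-1}\bar A_t'\Xi_t$. The map $A\mapsto A(A'A)^{-1}$ is bounded and Lipschitz, uniformly in $N$, on matrices with singular values in $[1/M,M]$. This bounds $|W^0|$. ∎

The proposition leaves $(I-D)A_t$ free. It covers the following cases.

- **Breaks and smooth change.** With $D=I$ and $\Xi_t=0$, the norm $|\cdot|_{var}$ allows finitely many breaks with $r$ strong factors in each regime. This includes the doubling of all loadings discussed by BKW. The norm $|\cdot|_{lip}$ allows loadings that are Lipschitz in $t/T$.
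- **Series-specific change.** If the changes in loadings are independent over $i$, with mean zero and bounded variance, then $E\|\bar A_t'\Xi_t\|^2=O(1/N)$ whatever their dependence over time. Random walks with innovations of order $T^{-1/2}$ are an example.
- **A stable minority.** $D$ can select an unknown fixed fraction of the series on which all factors load strongly and stably.
- **Latent drivers.** If $A_t=\bar A+\Theta C_t$ and $[\bar A,\Theta]$ has singular values bounded away from zero and infinity, let $D$ annihilate $\Theta$. The bounded sequence $C_t$ is arbitrary.

We now state the identity behind the estimators. Let $Q_0$ be the symmetric matrix minimizing $E(1-f_t'Qf_t)^2$, and let $v_0$ be the minimum. By orthogonality of least squares residuals, every symmetric $N\times N$ matrix $\Psi_t$ satisfies
$$E\big(1-f_t'A_t'\Psi_tA_tf_t\big)^2=v_0+\|A_t'\Psi_tA_t-Q_0\|_0^2. \tag{5}$$
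However many pseudo factors there are, no quadratic form in them does better than $v_0$. Under Assumption 3 the form $\Psi_t=W_t^0Q_0W_t^{0\prime}$, of rank at most $r$, attains $v_0$ on average in the limit.

The remaining assumptions are used only where stated.

**Assumption 5** *$Q_0$ is nonsingular.*

**Assumption 6** *$\|R\|_1^2:=E(f_t'Rf_{t-1})^2>0$ for every $R\ne0$. If $R_0$ minimizes $E(1-f_t'Rf_{t-1})^2$, then $P=Q_0^{-1}R_0Q_0^{-1}R_0'$ has $r$ distinct, possibly complex, eigenvalues.*

**Assumption 7** *For every $b$ there is $C_b$ such that, for large $(N,T)$ and all paths of $N\times r$ matrices with $|W|\le b$, the sequence $\phi_t=\mathrm{tr}(W_t'A_t)$ satisfies*
$$\min_{s=\pm1}\mathbb E_T(\phi_t-s)^2\le C_b\{\mathbb E_T(\phi_t^2-1)^2+\rho_{NT}\}.$$

**Assumption 8** *Let $\psi_t=f_t'Q_0f_t$. For a known integer $p$, the vectors $E(f_t\psi_{t-l})$, $l=0,\dots,p$, span $\mathbb R^r$.*

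Assumptions 5, 6 and 8 concern the factors alone and do not depend on their normalization.

**Proposition 2** *Let Assumption 1 hold and $Ef_t=0$.*

1. *If $\{f_t\}$ is Gaussian, Assumption 5 holds. If the canonical correlations between $f_t$ and $f_{t-1}$ are also distinct and below one, Assumption 6 holds.*
2. *If the component processes of $f_t$ are mutually independent, Assumption 5 holds. If they are also first-order autoregressions with distinct coefficients and i.i.d. innovations of nonzero skewness, Assumption 8 holds for $p\ge r-1$.*

The entries of $Q_0$ and $R_0$ are rational functions of moments of the factors. By Proposition 2, Assumptions 5, 6 and 8 (with $p\ge r-1$) therefore fail only when those moments satisfy a nontrivial polynomial equation. In this sense they are generic. Note, however, that Assumption 8 excludes zero-mean Gaussian factors.

Assumption 7 says that no weighted average of the loadings switches between $+1$ and $-1$ while avoiding the values in between. It cannot hold under $|\cdot|_{var}$, since the weights themselves may then switch sign. For the other two norms it follows from connectedness.

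**Proposition 3** *Let $s_1,\dots,s_T$ lie in a fixed connected compact metric space with metric $d$. Suppose that the fraction of them in each open ball has a positive limit inferior, and that*
$$\|A_t-A_{t'}\|\le\omega(d(s_t,s_{t'}))+o(1)$$
*uniformly in $t,t'$, where $\omega(h)\to0$ as $h\to0$ and $\omega(0)=0$. Then Assumption 7 holds for $|\cdot|_{con}$. If also $|t-t'|/T\le d(s_t,s_{t'})$, it holds for $|\cdot|_{lip}$.*

The state $s_t$ need not be observed or persistent. In (1), take $s_t=z_t$. For smooth change or a gradual transition, take $s_t=t/T$. By Kolmogorov's continuity criterion, the latter choice also covers random walks scaled by $T^{-1/2}$ whose innovations have bounded fourth moments.

## 4 DETERMINING THE NUMBER OF FACTORS

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\mathbb E_Ty_ty_t'$, with $\mu_{N+1}=0$. Choose $K\le N$, and let $\Pi$ project on the first $K$ eigenvectors. Let $\eta_{NT}\ge\rho_{NT}$ be a nonrandom sequence such that
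$$\mu_{K+1}=O_p(\eta_{NT}),\qquad\eta_{NT}\to0. \tag{6}$$
The eigenvalues sum to $O_p(1)$, so (6) holds with $\eta_{NT}=\rho_{NT}+1/K$ whenever $K\to\infty$. It holds with $\eta_{NT}=\rho_{NT}$ whenever $K\ge1/\rho_{NT}$. No eigenvalue gap is required, and $K=N$ is allowed.

Fix a constant $B$. Let $\mathcal W_k$ be the set of paths of $N\times k$ matrices with $|W|\le B$ and $\Pi W_t=W_t$. Put $V(0)=1$ and
$$V(k)=\min\big\{\mathbb E_T(1-y_t'W_tQW_t'y_t)^2:\ W\in\mathcal W_k,\ Q=Q',\ \|Q\|\le B\big\}.$$
For a fixed $k_{\max}\ge r$, define
$$\hat r=\arg\min_{0\le k\le k_{\max}}\{V(k)+k\,g(N,T)\}.$$

**Theorem 1** *Let Assumptions 1–5 and (6) hold, with $B\ge\max\{M,\|Q_0\|\}$. If $g(N,T)\to0$ and $g(N,T)/\eta_{NT}\to\infty$, then $P(\hat r=r)\to1$.*

The criterion has the form of Bai and Ng (2002) with a different measure of fit. Their residual variance keeps falling until every strong pseudo factor is included, whereas $V(k)$ stops falling at $r$. For zero-mean Gaussian factors, the best population fit of rank $k\le r$ is $2/(k+2)$. The last step is small when $r$ is large, so many factors will require long samples.

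## 5 ESTIMATING THE FACTOR SPACE

By Theorem 1 we may treat $r$ as known. Identity (5) determines $W_t'A_t$ only up to a date-specific transformation that preserves $Q_0$. One lag reduces this freedom to a choice of signs.

Let $(\hat W,\hat Q,\hat R)$ minimize
$$\mathbb E_T(1-y_t'W_tQW_t'y_t)^2+\mathbb E_T(1-y_t'W_tRW_{t-1}'y_{t-1})^2 \tag{7}$$
over $W\in\mathcal W_r$, $Q=Q'$ and $\|Q\|,\|R\|\le B$. Set $\hat f_t=\hat W_t'y_t$.

Let $\mathcal J$ be the set of real matrices $J$ with $JP=PJ$ and $J^2=I_r$. Under Assumption 6 it is a group with at most $2^r$ elements, each of which reverses the signs of some eigenvectors of $P$.

**Theorem 2** *Let Assumptions 1–6 and (6) hold, with $B\ge\max\{M,\|Q_0\|,\|R_0\|\}$.*

1. *There are a rotation $H$ and matrices $J_t\in\mathcal J$ such that $\mathbb E_T\|\hat f_t-HJ_tf_t\|^2=O_p(\eta_{NT})$.*
2. *If Assumption 7 also holds, there is a rotation $H$ such that $\mathbb E_T\|\hat f_t-Hf_t\|^2=O_p(\eta_{NT})$.*

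*For $K\ge1/\rho_{NT}$, both errors are $O_p(1/N+1/\sqrt T)$.*

A single rotation matters for the uses of factors. BKW point out that a stable forecasting equation acquires regime-specific coefficients when the factors are estimated regime by regime. In part 2 its coefficients remain constant.

When (4) is a conventional factor model, the same estimator converges faster.

**Theorem 3** *Let Assumptions 1–7 hold with $|\cdot|=|\cdot|_{con}$, and with $\delta_{NT}^{-2}$ in place of $\rho_{NT}$ in Assumption 3. Suppose that $g_t$ in (4) has fixed dimension $K$ and that the smallest eigenvalue of $\mathbb E_TZ_tZ_t'$ is at least $1/M$. With this $K$ and with $B$ as in Theorem 2, there is a rotation $H$ such that*
$$\mathbb E_T\|\hat f_t-Hf_t\|^2=O_p(\delta_{NT}^{-2}).$$

Here $K$ is the number of pseudo factors, which the Bai and Ng criteria estimate consistently. The theorem applies to (1) with $K=2$. Loadings that are redrawn every period thus cost nothing in the rate.

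Theorems 1–3 concern global minimizers of nonconvex problems. With constant weights these have $O(K)$ unknowns, and consistency allows $K$ to grow arbitrarily slowly. Under Assumption 8, both the nonconvexity and the sign ambiguity can be avoided as follows.

**Step 1.** Minimize $\mathbb E_T(1-y_t'\Psi_ty_t)^2$ over symmetric paths with $|\Psi|_*\le B$. Denote the fitted values by $\hat\psi_t$.

**Step 2.** For $l=0,\dots,p$, minimize $\mathbb E_T(\hat\psi_{t-l}-w_t'y_t)^2$ over vector paths with $|w|_{var}\le B$. Denote the solution by $\hat w_l$, and put $\hat z_t=(\hat w_{0,t}'y_t,\dots,\hat w_{p,t}'y_t)'$.

Both steps are convex programs. Let $\check r$ be the number of eigenvalues of $\mathbb E_T\hat z_t\hat z_t'$ above $g(N,T)$. Let $\check U$ contain the corresponding orthonormal eigenvectors, and set $\check f_t=\check U'\hat z_t$.

**Theorem 4** *Let Assumptions 1–4 and 8 hold, and let $B$ be a sufficiently large constant. If $g(N,T)\to0$ and $g(N,T)/\rho_{NT}\to\infty$, then $P(\check r=r)\to1$, and there is a rotation $H$ such that*
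$$\mathbb E_T\|\check f_t-Hf_t\|^2=O_p(1/N+1/\sqrt T).$$

Step 1 estimates $\psi_t$, which is a function of the true factors alone. Step 2 uses it and its lags as proxies for them. The theorem covers all four cases listed after Proposition 1. It even covers a break that reverses the sign of every loading, which leaves second moments unchanged and is excluded by Assumption 1(2) of BKW.

## 6 LIMITS TO ESTIMATION

Theorem 2 has $1/\sqrt T$ where a stable model has $1/T$. This loss is unavoidable.

**Theorem 5** *Let $r=1$, and let all $f_t$ and $e_{it}$ be independent standard normal. There are $c>0$ and, for each large $(N,T)$, a finite family of loading paths with $|\lambda_{it}|\le3$, such that the following hold.*

1. *Assumptions 1–7 hold for every member, with $|\cdot|=|\cdot|_{con}$ and with constants that do not depend on the member or on $(N,T)$.*
2. *For every estimator $(\tilde f_1,\dots,\tilde f_T)$, some member satisfies*
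$$P\Big(\min_{h\in\mathbb R}\mathbb E_T(f_t-h\tilde f_t)^2\ge c\Big(\frac1N+\frac1{\sqrt T}\Big)\Big)\ge\frac12.$$

The paths responsible for the second term have about $\sqrt T$ regimes, each of which adds one weak pseudo factor.

**Remark 1** *Assumption 5 cannot be deleted from Theorem 1. Model (1) is also a stable model with the two factors $(f_t,z_tf_t)$, and both descriptions satisfy Assumptions 1–4 when the errors are i.i.d. normal. In the second, $Q_0=\mathrm{diag}(1/3,0)$. Assumption 5 rules out counting a pseudo factor as a true one.*

**Remark 2** *Assumptions 6 and 7 cannot be deleted from Theorem 2. Let the factors be i.i.d. standard normal.*

- *For $r=2$, let $O_t$ turn the plane through the angle $t/T$. Then $(A,f_t)$ and $(AO_t',O_tf_t)$ generate the same data. Both satisfy Assumptions 1–5 and 7 under $|\cdot|_{lip}$.*
- *For $r=1$, let $A_t=a_0+s_ta_1$ with $a_0,a_1$ orthonormal and $s_t$ switching from $1$ to $-1$ at midsample. Then $(A_t,f_t)$ and $(s_tA_t,s_tf_t)$ generate the same data. Both satisfy Assumptions 1–6 under $|\cdot|_{con}$.*

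## 7 CONCLUSIONS

An unstable factor model can be rewritten as a stable one with more factors, but under our assumptions the true factors can be recovered from it. Stationarity of the factors, generic moment conditions and the existence of unknown stabilizing weights replace a model for the loadings. Under the conditions of Theorem 2, the price is that $T$ becomes $\sqrt T$ in the mean square rate. Under those of Theorem 3, there is no price in the rate.

The results do not cover emerging or disappearing factors, which BKW allow, or loadings that respond to the factors. We have not derived limiting distributions or studied finite sample performance and the practical choice of $B$. Whether the rate of Theorem 2 can be attained in polynomial time for Gaussian factors is also open.

## APPENDIX

We drop the subscripts of $\rho$, $\eta$ and $\delta$. The letters $c$ and $C$ denote positive constants that may depend on $M$, $B$ and the law of the factors, but not on $(N,T)$. We write "w.p.a.1" for "with probability approaching one". The lemmas are stated and proved in Section G.

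Let $\chi_t=A_tf_t$. For $l\in\{0,1\}$ and a path $\Psi$ of $N\times N$ matrices, define
$$S_l(\Psi)=\mathbb E_T(1-y_t'\Psi_ty_{t-l})^2,\qquad \bar S_l(\Psi)=\mathbb E_TE(1-\chi_t'\Psi_t\chi_{t-l})^2.$$
Expectations are always computed with the weights held fixed. Estimated weights are substituted afterwards.

If $|W|\le b$, the paths $\Psi_t=W_tQW_t'$ and $\Phi_t=W_tRW_{t-1}'$ (with $\Phi_1=W_1RW_1'$) satisfy
$$|\Psi|_*\le2b^2\|Q\|,\qquad|\Phi|_*\le2b^2\|R\|.$$
The norms $\|\cdot\|_0$ and, under Assumption 6, $\|\cdot\|_1$ are equivalent to the Frobenius norm. Finally, put $W_t^1=\Pi W_t^0$, and let $\Psi^1$ and $\Phi^1$ be the paths formed from $(W^1,Q_0,R_0)$.

### A PROOF OF PROPOSITIONS 2 AND 3

**Proof of Proposition 2.** Normalize $\Sigma_F=I_r$. The minimizers are characterized by the normal equations
$$E[f_tf_t'(1-f_t'Q_0f_t)]=0,\qquad E[f_tf_{t-1}'(1-f_t'R_0f_{t-1})]=0.$$

For Gaussian factors the first equation is $(1-\mathrm{tr}\,Q_0)I_r=2Q_0$, so $Q_0=I_r/(r+2)$. Let $\Sigma_1=Ef_tf_{t-1}'$ have singular value decomposition $O_1\mathrm{diag}(\sigma_j)O_2'$. The $\sigma_j$ are the canonical correlations. They are below one, so $(f_t,f_{t-1})$ has a density and $\|\cdot\|_1$ is a norm. The second equation is
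$$(1-\mathrm{tr}\,R_0'\Sigma_1)\Sigma_1=R_0+\Sigma_1R_0'\Sigma_1.$$
Its solution is $R_0=\kappa\,O_1\mathrm{diag}\{\sigma_j/(1+\sigma_j^2)\}O_2'$, where $\kappa^{-1}=1+\sum_j\sigma_j^2/(1+\sigma_j^2)$. The eigenvalues of $P$ are proportional to $\sigma_j^2/(1+\sigma_j^2)^2$, which is strictly increasing on $[0,1)$. They are therefore distinct.

For independent components, put $k_j=\mathrm{Var}(f_{jt}^2)$. The case $k_j=0$ is degenerate, and the statement of part 2 must be read as excluding it: **each $f_{jt}^2$ is required to be nonconstant**, as it is whenever $f_{jt}$ has a density or nonzero skewness. The first equation is then solved by $Q_0=\kappa\,\mathrm{diag}(1/k_j)$ with $\kappa^{-1}=1+\sum_j1/k_j$, which is nonsingular. For autoregressions with coefficients $\varphi_j$,
$$E(f_{jt}\psi_{t-l})=(\kappa/k_j)\,\varphi_j^{\,l}\,Ef_{jt}^3.$$
This is a Vandermonde matrix with its rows multiplied by nonzero numbers, so it has rank $r$. ∎

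**Proof of Proposition 3.** For $|W|\le b$,
$$|\phi_t-\phi_{t'}|\le b\|A_t-A_{t'}\|+M\|W_t-W_{t'}\|.$$
Hence there is $h>0$ such that, for large $(N,T)$ and all such $W$, $d(s_t,s_{t'})\le4h$ implies $|\phi_t-\phi_{t'}|\le1/4$. Cover the space with finitely many open balls of radius $h$. For some $c_b>0$, each eventually contains at least $c_bT$ of the $s_t$.

Suppose $|\phi_t|\le1/2$ for some $t$. Then $|\phi_{t'}|\le3/4$ at $c_bT$ or more dates, so $\mathbb E_T(\phi_t^2-1)^2$ is bounded away from zero. The required inequality holds because its left side is bounded.

Otherwise $|\phi_t|>1/2$ for all $t$. The sign of $\phi_t$ is then the same throughout any two intersecting balls. By connectedness it is a constant $s$, and $|\phi_t-s|\le|\phi_t^2-1|$. ∎

### B PROOF OF THEOREM 1

By Lemma 2 and (5), uniformly over feasible $(W,Q)$ and $k\le k_{\max}$,
$$S_0(\Psi)=v_0+\mathbb E_T\|A_t'W_tQW_t'A_t-Q_0\|_0^2+O_p(\rho). \tag{8}$$

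If $k<r$, the matrix $A_t'W_tQW_t'A_t$ is singular. Its Frobenius distance from $Q_0$ is at least the smallest singular value of $Q_0$. Thus $V(k)\ge v_0+c-O_p(\rho)$.

If $k\ge r$, then (8) gives $V(k)\ge v_0-O_p(\rho)$. The pair $(W^1,Q_0)$, padded with zeros, is feasible. Since $W_t^{1\prime}A_t$ is bounded, Lemma 3 gives
$$V(k)\le v_0+C\,\mathbb E_T\|W_t^{1\prime}A_t-I_r\|^2+O_p(\rho)=v_0+O_p(\eta).$$

Therefore $g(N,T)\to0$ eliminates each $k<r$ w.p.a.1, and $g(N,T)/\eta\to\infty$ eliminates each $k>r$. ∎

### C PROOF OF THEOREM 2

Let $H_t=\hat W_t'A_t$, so that $\|H_t\|\le BM$. For $t\ge2$ define
$$\epsilon_t^2=\|H_t'\hat QH_t-Q_0\|^2+\|H_{t-1}'\hat QH_{t-1}-Q_0\|^2+\|H_t'\hat RH_{t-1}-R_0\|^2, \tag{9}$$
and put $\bar\epsilon^2=\mathbb E_T\epsilon_t^2$. Let $\hat\Psi$ and $\hat\Phi$ be the paths formed from $(\hat W,\hat Q,\hat R)$.

*Step 1: the basic inequality.* As in (5), $\bar S_1(\Phi)$ equals a constant plus $\mathbb E_T\|A_t'\Phi_tA_{t-1}-R_0\|_1^2$. The value of (7) at the estimator is at most its value at $(W^1,Q_0,R_0)$. Lemma 2 therefore yields
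$$\bar\epsilon^2\le C\,\mathbb E_T\|W_t^{1\prime}A_t-I_r\|^2+O_p(\rho)\big(|\hat\Psi-\Psi^1|_*+|\hat\Phi-\Phi^1|_*\big). \tag{10}$$
The last bracket is bounded, so $\bar\epsilon^2=O_p(\eta)$ by Lemma 3.

*Step 2: part 1.* Since $\min_t\epsilon_t=o_p(1)$, Lemma 4 applies w.p.a.1. It gives $H$ with $\|H\|+\|H^{-1}\|\le C$, and $J_t\in\mathcal J$ with
$$\|H_t-HJ_t\|\le C\epsilon_t\qquad(t\ge2). \tag{11}$$
Hence
$$\|\hat f_t-HJ_tf_t\|\le C\epsilon_t\|f_t\|+\|\hat W_t'u_t\|.$$
The mean square of the last term is $O_p(\delta^{-2})$ by Lemma 1(2). Next, $\epsilon_t^2$ is a polynomial of fixed degree in the entries of $\hat W_t'A_t$ and $\hat W_{t-1}'A_{t-1}$, with bounded coefficients that do not depend on $t$. Lemma 1(1), applied to each monomial, gives
$$\mathbb E_T\epsilon_t^2\|f_t\|^2=\bar\epsilon^2E\|f_t\|^2+O_p(T^{-1/2})=O_p(\eta).$$
The date $t=1$, with $J_1=I_r$, contributes $O_p(1/T)$. This proves part 1.

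*Step 3: part 2.* Let $U$ diagonalize $P$ and write $J_t=U\mathrm{diag}(s_{1t},\dots,s_{rt})U^{-1}$, with $s_{jt}=\pm1$. Let $\phi_{jt}$ be the real part of the $j$th diagonal entry of $U^{-1}H^{-1}H_tU$. By (11),
$$|\phi_{jt}-s_{jt}|\le C\epsilon_t,\qquad|\phi_{jt}^2-1|\le C\epsilon_t.$$
Moreover $\phi_{jt}=\mathrm{tr}(W_t'A_t)$, where $W_t$ is $\hat W_t$ times a bounded real matrix that does not depend on $t$. Assumption 7 gives signs $s_j$ with $\mathbb E_T(\phi_{jt}-s_j)^2=O_p(\eta)$. It follows that $\mathbb E_T\sum_j(s_{jt}-s_j)^2=O_p(\eta)$.

In particular, w.p.a.1 the matrix $J=U\mathrm{diag}(s_j)U^{-1}$ equals some $J_t$, so it lies in $\mathcal J$. Replace $H$ by $HJ$ and $J_t$ by $JJ_t$. Then (11) still holds, and
$$\mathbb E_T\|H_t-H\|^2=O_p(\eta). \tag{12}$$
Repeating Step 2 with the polynomial $\|H_t-H\|^2$ in place of $\epsilon_t^2$ completes the proof. ∎

### D PROOF OF THEOREM 3

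*Step 1: the principal components.* By (3), $\mathbb E_Tg_tg_t'=\mathbb E_TZ_t\Sigma_FZ_t'+o_p(1)$, so its eigenvalues exceed some $c>0$ w.p.a.1. The common component has rank at most $K$, so Weyl's inequality gives $\mu_{K+1}=O_p(\delta^{-2})$. In particular (6) holds with $\eta=\rho$.

Uniformly over unit vectors $w$ with $\Pi w=0$,
$$c\|\Gamma'w\|^2\le\mathbb E_T(w'\Gamma g_t)^2\le2\mu_{K+1}+2\mathbb E_T(w'u_t)^2=O_p(\delta^{-2}).$$
Thus $\|(I-\Pi)\Gamma\|=O_p(\delta^{-1})$. The ranges of $\Pi$ and $\Gamma$ both have dimension $K$, so w.p.a.1 we have $\|\Gamma'w\|\ge\|w\|/2$ whenever $\Pi w=w$. Consequently
$$\|\Delta\|^2\le C\,\mathbb E_T\|\Delta'A_t\|^2\quad\text{for every matrix }\Delta\text{ with }\Pi\Delta=\Delta. \tag{13}$$

Put $b_t=\|W^{1\prime}A_t-I_r\|$. Uniformly in $t$, $b_t\le\|W^{0\prime}A_t-I_r\|+O_p(\delta^{-1})$. Markov's inequality then gives
$$\mathbb E_Tb_t^2(1+\|f_t\|^2)=O_p(\delta^{-2}). \tag{14}$$

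*Step 2: localization.* Take $H$ and $J_t$ satisfying (11) and (12), and let $\Delta=\hat W-W^1H'$. Then $\Pi\Delta=\Delta$ and
$$\|\Delta'A_t-(H_t-H)\|\le Cb_t. \tag{15}$$
By (12)–(15), $\|\Delta\|=o_p(1)$. By (11) and (15), $\|J_t-I_r\|\le C(\epsilon_t+b_t+\|\Delta\|)$.

Since $\mathcal J$ is finite, w.p.a.1 the term $C\|\Delta\|$ is less than half of $\|J-I_r\|$ for every $J\ne I_r$ in $\mathcal J$. It can then be absorbed into the left side. Using (11) again,
$$\|H_t-H\|\le C(\epsilon_t+b_t)\qquad(t\ge2).$$

Let $\kappa=\bar\epsilon+\delta^{-1}$. Averaging over $t$ and using (9) and (13)–(15), we obtain
$$\|\Delta\|+\|H'\hat QH-Q_0\|+\|H'\hat RH-R_0\|=O_p(1)\,\kappa.$$

*Step 3: the rate.* Substituting $\hat W=W^1H'+\Delta$ shows that $|\hat\Psi-\Psi^1|_*+|\hat\Phi-\Phi^1|_*=O_p(1)\,\kappa$. Since $\rho\le2/\delta$, inequality (10) becomes
$$\bar\epsilon^2\le O_p(\delta^{-2})+O_p(\delta^{-1})(\bar\epsilon+\delta^{-1}).$$
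Hence $\bar\epsilon$ and $\|\Delta\|$ are $O_p(\delta^{-1})$. Finally,
$$\hat f_t-Hf_t=\Delta'y_t+H(W^{1\prime}A_t-I_r)f_t+HW^{1\prime}u_t.$$
Each term has mean square $O_p(\delta^{-2})$, by $\mathbb E_T\|y_t\|^2=O_p(1)$, (14) and Assumption 4(3) respectively. ∎

### E PROOF OF THEOREM 4

Let $\beta_l=\Sigma_F^{-1}E(f_t\psi_{t-l})$, and take $B\ge\max\{2M^2\|Q_0\|,\ M\max_l\|\beta_l\|\}$.

*Step 1: the proxy.* The path $\Psi_t^0=W_t^0Q_0W_t^{0\prime}$ is feasible. By (5), Assumption 3 and Lemma 2, both $\Psi^0$ and the minimizer $\hat\Psi$ satisfy $\mathbb E_T\|A_t'\Psi_tA_t-Q_0\|_0^2=O_p(\rho)$. Lemma 2(1), applied to their difference, gives
$$\mathbb E_T(\hat\psi_t-y_t'\Psi_t^0y_t)^2=O_p(\rho).$$

Write $W_t^{0\prime}y_t=f_t+v_t$, where $v_t=(W_t^{0\prime}A_t-I_r)f_t+W_t^{0\prime}u_t$. Apply Markov's inequality to the first term and Lemma 1(1)–(2) to the second. This gives
$$\mathbb E_T\{(1+\|f_t\|^2)\|v_t\|^2+\|v_t\|^4\}=O_p(\rho). \tag{16}$$
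Since $y_t'\Psi_t^0y_t-\psi_t=2f_t'Q_0v_t+v_t'Q_0v_t$, we conclude that $\mathbb E_T(\hat\psi_t-\psi_t)^2=O_p(\rho)$.

*Step 2: the linear regressions.* Fix $l$. The fitted values are the Euclidean projection of the response on the compact convex set $\{(w_t'y_t)_{t>l}:|w|_{var}\le B\}$. Projection on a convex set does not increase distances. Replacing $\hat\psi_{t-l}$ by $\psi_{t-l}$ therefore changes the fit by $O_p(\rho)$ in mean square.

Let $\tilde w$ solve the problem with response $\psi_{t-l}$, and put $\xi_t=\psi_{t-l}-\beta_l'f_t$. Comparison with the feasible path $W_t^0\beta_l$ gives
$$\mathbb E_T(\tilde w_t'y_t-\beta_l'f_t)^2\le\mathbb E_T(\beta_l'v_t)^2+4B\sup_{|w|_{var}\le1}|\mathbb E_T\xi_tw_t'y_t|.$$
The first term is $O_p(\rho)$ by (16). The entries of $\xi_tf_t$ are cubic polynomials with mean zero, so Lemma 1(1) bounds the contribution of $A_tf_t$ to the supremum by $O_p(T^{-1/2})$. The contribution of $u_t$ is at most $\max_n\|T^{-1}\sum_{t\ge n}\xi_tu_t\|$, which is $O_p(T^{-1/2})$ by (3) and Assumption 4.

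The first $p$ dates contribute $O_p(1/T)$. With $\beta=(\beta_0,\dots,\beta_p)'$, we have shown that
$$\mathbb E_T\|\hat z_t-\beta f_t\|^2=O_p(\rho).$$

*Step 3: the rank.* By Assumption 8, $\beta$ has rank $r$. By Weyl's inequality for singular values, $r$ eigenvalues of $\mathbb E_T\hat z_t\hat z_t'$ are bounded away from zero w.p.a.1 and the others are $O_p(\rho)$. So $\check r=r$ w.p.a.1.

On that event put $H=\check U'\beta$. Then $\mathbb E_T\|\check f_t-Hf_t\|^2=O_p(\rho)$. Also $H\Sigma_FH'=\mathbb E_T\check f_t\check f_t'+o_p(1)$ has eigenvalues bounded away from zero w.p.a.1, so $H$ is a rotation. ∎

### F PROOF OF THEOREM 5

Assumptions 1 and 4–6 hold for independent standard normal variables with $r=1$. Write $\mathcal L=\min_h\mathbb E_T(f_t-h\tilde f_t)^2$.

*Case 1: $N\le2\sqrt T$, so that $\rho\le3/N$.* Take $\lambda_{it}=1$. Assumptions 2, 3 and 7 are immediate. Given the data, $(f_1,\dots,f_T)$ is normal with some mean $\bar f$ and covariance $I_T/(N+1)$. Projecting off the span of $\bar f$ and $\tilde f$ shows that $(N+1)T\mathcal L$ is at least a $\chi^2$ variable with $T-2$ degrees of freedom. The claim follows.

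*Case 2: $N>2\sqrt T$.* Let $m=\lfloor\sqrt T\rfloor$, so that $1/(2m)\le\rho\le2/m$. Divide the sample into $m$ consecutive blocks with lengths between $T/(2m)$ and $2T/m$. Let $a_0,\dots,a_m$ be orthonormal vectors from the discrete cosine basis of $\mathbb R^N$, whose entries are at most $\sqrt{2/N}$ in absolute value.

Put $\alpha^2=c_0/m$, with $c_0\le1/16$ to be chosen. For $\theta\in\{0,1\}^m$ define
$$A_t=\frac{a_0+a_j}{1+\alpha\theta_j}\qquad\text{for }t\text{ in block }j.$$

*The assumptions.* We have $|\lambda_{it}|\le3$. The vector $W^0=a_0+\alpha\sum_j\theta_ja_j$ satisfies $W^{0\prime}A_t=1$ and $\|W^0\|^2\le2$, which is Assumption 3.

For $\|w\|\le b$, put $\phi_t=w'A_t$ and $\bar\phi=w'a_0$. In block $j$, $|\phi_t-\bar\phi|\le|w'a_j|+\alpha b$. Hence $\mathbb E_T(\phi_t-\bar\phi)^2\le6b^2/m\le12b^2\rho$. Since $\min_s|\bar\phi-s|\le|\bar\phi^2-1|$ and $\phi_t$ is bounded, Assumption 7 follows.

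*The family.* Two independent uniform draws from $\{0,1\}^m$ have Hamming distance outside $[m/4,3m/4]$ with probability at most $2e^{-m/8}$, by Hoeffding's inequality. By a union bound there is a set $\mathcal C$ of $\lfloor e^{m/16}\rfloor$ vectors with all pairwise distances in that interval. We use the paths with $\theta\in\mathcal C$.

*Testing.* Let $g_t=f_t/(1+\alpha\theta_j)$ in block $j$. The data $y_t=(a_0+a_j)g_t+u_t$ are a function of $(g,e)$ that does not involve $\theta$. The Kullback–Leibler divergence between the laws of $(g,e)$ under any two values of $\theta$ is at most $CT\alpha^2\le4Cc_0m$, with $C$ absolute.

We use Fano's inequality (Tsybakov, 2009, Chapter 2): among $n$ laws with pairwise divergences at most $\mathcal K$, every selection rule errs with probability at least $1-(\mathcal K+\log2)/\log n$ under one of them. Choose $c_0$ small. For large $T$, every rule based on $(g,e)$ then errs with probability at least $3/4$ under some $\theta\in\mathcal C$.

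*From estimation to testing.* Let $\Omega$ be the event that every block average of $g_t^2$ lies in $[1/4,2]$. By the exponential tail bound for $\chi^2$ variables, $P(\Omega)\to1$ uniformly in $\theta$.

Define the candidate factor paths $f_t^\theta=(1+\alpha\theta_j)g_t$. On $\Omega$, their mean squares lie in $[1/4,4]$. For $\theta\ne\theta'$ in $\mathcal C$, the ratio $q_j=(1+\alpha\theta_j)/(1+\alpha\theta_j')$ equals one in at least $m/4$ blocks. It differs from one by at least $\alpha/2$ in at least $m/4$ others. So on $\Omega$, for every $h$,
$$\mathbb E_T(f_t^\theta-hf_t^{\theta'})^2\ge\frac1{8m}\sum_j(q_j-h)^2\ge\frac{\alpha^2}{256}.$$
The lines spanned by different candidates thus make angles of at least $\alpha/32$.

Consider the rule that selects the candidate line closest in angle to $\tilde f$, choosing arbitrarily if $\tilde f=0$. If it errs on $\Omega$, then either $\tilde f=0$ or the line of $\tilde f$ makes an angle of at least $\alpha/64$ with the true line. In both cases $\mathcal L\ge c\alpha^2$, which is at least a constant times $\rho$. For some $\theta\in\mathcal C$ this happens with probability at least $3/4-o(1)$. ∎

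### G PROOF OF LEMMAS

A *step path* is $w\,1\{t\ge n\}$ with $\|w\|\le1$. Writing a path as the sum of its increments shows that every vector path with $|w|_{var}\le1$ is a convex combination of step paths.

**Lemma 1** *Let Assumptions 1, 2 and 4 hold. All suprema are over vector paths with $|\cdot|_{var}\le1$.*

1. *Let $\pi_t$ be a monomial of degree at most four in current and lagged factors. For fixed $m$, let each of $v_{1t},\dots,v_{mt}$ be either nonrandom and bounded or a current or lagged $u_t$, with at most four of the second kind. Then*
$$\sup\Big|\mathbb E_T(\pi_t-E\pi_t)\prod_{j=1}^mw_{jt}'v_{jt}\Big|=O_p(T^{-1/2}).$$
2. *$\sup\mathbb E_T\{(w_t'u_t)^2+(w_t'u_t)^4\}=O_p(\delta^{-2})$.*
3. *For $m\le4$ and $l_j\in\{0,1\}$,*
$$\sup\Big|\mathbb E_T\Big\{\prod_{j=1}^mw_{jt}'y_{t-l_j}-E\prod_{j=1}^mw_{jt}'\chi_{t-l_j}\Big\}\Big|=O_p(\rho).$$

**Proof.** Each expression is convex in each path separately, so it suffices to consider step paths. A product of their indicators is again of the form $1\{t\ge n\}$.

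(1) By the Cauchy–Schwarz inequality, the supremum is at most
$$\max_n\Big\|\frac1T\sum_{t\ge n}(\pi_t-E\pi_t)\,v_{1t}\otimes\cdots\otimes v_{mt}\Big\|.$$
The tensor product is independent of the factors. Its second moment is bounded, because $E\|u_t\|^8\le M$ by Jensen's inequality. Now apply (3).

(2) The quadratic term is covered by Assumption 4(3). For the quartic term, put $\gamma_t=\|u_t\|^2-E\|u_t\|^2$, so that $E\gamma_t^2\le M/N$. For $\|w\|\le1$, the number $a=(w'u_t)^2$ is at most $C+|\gamma_t|$. Hence $a^2\le Ca+\gamma_t^2/2+a^2/2$, that is,
$$(w'u_t)^4\le2C(w'u_t)^2+\gamma_t^2.$$
Average over $t$.

(3) Expand $y_t=A_tf_t+u_t$, and write $A_tf_t$ as a sum over the columns of $A_t$. This gives finitely many terms $T^{-1}\sum_{t\ge n}\pi_t\prod_jw_j'v_{jt}$. By part 1, each $\pi_t$ may be replaced by its mean at a cost of $O_p(T^{-1/2})$. Three kinds of terms remain.

- Those containing no error add up exactly to the expectation being subtracted.
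- Those containing one error are bounded by $C\max_n\|T^{-1}\sum_{t\ge n}a_t\otimes u_{t-l}\|$, with $a_t$ nonrandom and bounded. This is $O_p(T^{-1/2})$ by (3).
- In those containing $\nu\in\{2,3,4\}$ errors, the product of the error terms is at most the sum of their $\nu$th absolute powers. Since $|x|^\nu\le x^2+x^4$, part 2 bounds them by $O_p(\delta^{-2})$.

Both $T^{-1/2}$ and $\delta^{-2}$ are at most $\rho$. ∎

**Lemma 2** *Under Assumptions 1, 2 and 4 there is $\zeta=O_p(\rho)$ such that, for $l\in\{0,1\}$ and all paths $\Psi,\tilde\Psi$:*

1. *$|\mathbb E_T\{(y_t'\Psi_ty_{t-l})^2-E(\chi_t'\Psi_t\chi_{t-l})^2\}|\le\zeta|\Psi|_*^2$;*
2. *$|(S_l-\bar S_l)(\Psi)-(S_l-\bar S_l)(\tilde\Psi)|\le\zeta\,(2+|\Psi+\tilde\Psi|_*)\,|\Psi-\tilde\Psi|_*$.*

*In particular, taking $\tilde\Psi=0$, $S_l-\bar S_l=O_p(\rho)$ uniformly on sets bounded in $|\cdot|_*$.*

**Proof.** Define the linear and the symmetric bilinear functional
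$$\ell(\Psi)=\mathbb E_T\{y_t'\Psi_ty_{t-l}-E\chi_t'\Psi_t\chi_{t-l}\},$$
$$q(\Psi,\tilde\Psi)=\mathbb E_T\{(y_t'\Psi_ty_{t-l})(y_t'\tilde\Psi_ty_{t-l})-E(\chi_t'\Psi_t\chi_{t-l})(\chi_t'\tilde\Psi_t\chi_{t-l})\}.$$
By the singular value decomposition of its increments, a path with $|\Psi|_*\le1$ is a convex combination of paths $w\tilde w'1\{t\ge n\}$ with $\|w\|,\|\tilde w\|\le1$. Lemma 1(3), with $m=2$ and $m=4$, therefore gives
$$|\ell(\Psi)|\le\zeta|\Psi|_*,\qquad|q(\Psi,\tilde\Psi)|\le\zeta|\Psi|_*|\tilde\Psi|_*.$$
Part 1 is immediate. Part 2 follows from $(S_l-\bar S_l)(\Psi)=q(\Psi,\Psi)-2\ell(\Psi)$ and $q(\Psi,\Psi)-q(\tilde\Psi,\tilde\Psi)=q(\Psi+\tilde\Psi,\Psi-\tilde\Psi)$. ∎

**Lemma 3** *Under Assumptions 1–4 and (6), $|W^1|\le M$ and $\mathbb E_T\|W_t^{1\prime}A_t-I_r\|^2=O_p(\eta)$.*

**Proof.** Projection does not increase any of the three norms. Let $\Delta_t=(I-\Pi)W_t^0$. Each column of $\Delta/M$ is a convex combination of step paths whose vectors are orthogonal to the first $K$ eigenvectors. Hence $\mathbb E_T\|\Delta_t'y_t\|^2\le rM^2\mu_{K+1}$. By Lemma 1(3),
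$$\mathbb E_T\,\mathrm{tr}(\Delta_t'A_t\Sigma_FA_t'\Delta_t)\le rM^2\mu_{K+1}+O_p(\rho)=O_p(\eta).$$
Since $\Sigma_F$ is positive definite, $\mathbb E_T\|\Delta_t'A_t\|^2=O_p(\eta)$. Combine this with Assumption 3. ∎

**Lemma 4** *Let Assumptions 5 and 6 hold. There are $\epsilon_0>0$ and $C$ with the following property. Suppose $\|H_t\|\le BM$, $\hat Q=\hat Q'$ and $\|\hat Q\|,\|\hat R\|\le B$, and define $\epsilon_t$ by (9). Let $\tau$ minimize $\epsilon_t$, and put $H=H_\tau$. If $\epsilon_\tau\le\epsilon_0$, then $\|H^{-1}\|\le C$, and for each $t\ge2$ there is $J_t\in\mathcal J$ with $\|H_t-HJ_t\|\le C\epsilon_t$.*

**Proof.** Choose $\epsilon_0$ so that $\|X-Q_0\|\le\epsilon_0$ implies $|\det X|\ge|\det Q_0|/2$. If $\epsilon_t>\epsilon_0$, then $J_t=I_r$ works by boundedness.

Suppose $\epsilon_t\le\epsilon_0$. Taking determinants in (9) shows that $H_t$, $H_{t-1}$ and $\hat Q$ have bounded inverses. The map $(X,Y,Z)\mapsto X^{-1}ZY^{-1}Z'$ is Lipschitz on the $\epsilon_0$-ball around $(Q_0,Q_0,R_0)$, and its value at the center is $P$. It sends
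$$(H_t'\hat QH_t,\ H_{t-1}'\hat QH_{t-1},\ H_t'\hat RH_{t-1})\quad\text{to}\quad H_t^{-1}\hat PH_t,\qquad\hat P=\hat Q^{-1}\hat R\hat Q^{-1}\hat R'.$$
So $\|H_t^{-1}\hat PH_t-P\|\le C\epsilon_t$. Neither $\hat P$ nor $\hat Q$ depends on the date, and $\epsilon_\tau\le\epsilon_t$. Comparing dates $t$ and $\tau$, we find that $G=H^{-1}H_t$ satisfies
$$\|PG-GP\|+\|G'Q_0G-Q_0\|\le C\epsilon_t. \tag{17}$$

Write $P=U\mathrm{diag}(\nu_j)U^{-1}$, taking real eigenvectors for real eigenvalues and conjugate eigenvectors for conjugate ones. The $\nu_j$ are distinct, so the first bound in (17) makes the off-diagonal entries of $U^{-1}GU$ at most $C\epsilon_t$ in modulus.

The matrix $Q_0P=R_0Q_0^{-1}R_0'$ is symmetric. Hence $(\nu_i-\nu_j)(U'Q_0U)_{ij}=0$, where the prime denotes transposition without conjugation. So $U'Q_0U$ is diagonal and nonsingular. The second bound in (17) now shows that the diagonal entries $m_j$ of $U^{-1}GU$ satisfy $|m_j^2-1|\le C\epsilon_t$.

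Let $s_j=1$ if $\mathrm{Re}\,m_j\ge0$, and $s_j=-1$ otherwise. Then $|m_j+s_j|\ge1$, so $|m_j-s_j|\le C\epsilon_t$. Because $G$ is real, conjugate eigenvalues have conjugate $m_j$ and hence equal $s_j$. Therefore $J_t=U\mathrm{diag}(s_j)U^{-1}$ is real, lies in $\mathcal J$, and satisfies $\|G-J_t\|\le C\epsilon_t$. Multiplying by $H$ gives the result. ∎
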